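# Separating Quantization From Privatization: Constant Cost Without Interaction, Exponent 3/2 With It

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scheme for inference under b-bit communication and ε-local differential privacy constraints is *separated* if each client quantizes its sample and then applies randomized response. Such schemes were known to be order-optimal for particular tasks. We determine their worst-case cost, with b and ε held fixed. Without interaction the cost is a universal constant: any scheme with n clients can be replaced by a separated scheme with O(n) clients that reproduces the mean of every statistic without increasing its variance. This covers all composite testing problems and all estimation problems under squared or total variation loss. With interaction, separation fails. We construct a testing problem that n clients solve in two rounds, but for which separated schemes need $n^{3/2-o(1)}=e^{\varepsilon/3-o(\varepsilon)}n$ clients in any number of rounds. General simulation theorems show that both exponents are optimal. It also follows that an arbitrarily small constant decrease in ε can increase interactive sample complexity polynomially.**

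## I. Introduction

A client in a federated system must keep its message both short and private. The simplest design assigns these requirements to different components. A quantizer, chosen for the task, reduces the sample to one of a few symbols. Randomized response [1] then privatizes that symbol. The privacy guarantee rests on one small component that knows nothing about the task.

It is not obvious that this design is efficient. Chen, Kairouz, and Özgür [2] showed that a natural concatenation of an optimal privatizer and an optimal quantizer can lose a factor of the dimension. Ahn, Chen, and Özgür [3] then showed that random hashing followed by randomized response is order-optimal for estimating a discrete distribution, and applied it to sparse distributions. Is their result special to histograms, or does it reflect a general principle like source–channel separation?

We show that there is such a principle for non-interactive estimation and testing. We also show that a second round of communication destroys it, and we find the exact exponents of the loss.

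### A. Notation and Setup

The clients hold independent samples $X_1,\dots,X_n$ from an unknown distribution $p$ on a finite set $\mathcal X$. They share randomness $U$ with the server. In a **$(b,\varepsilon)$-scheme**, client $i$ sends one message $Y_i\sim Q_i(\cdot|X_i)$, subject to two constraints:

1) **Local differential privacy (LDP).** $Q_i(y|x)\le e^\varepsilon Q_i(y|x')$ for all $x,x',y$.
2) **Communication.** $Q_i$ has at most $2^b$ outputs. Here $b$ is a positive integer, or $b=\infty$ to allow any finite alphabet.

The scheme is *non-interactive* if $Q_i$ is determined by $U$, and *sequential* if it is determined by $(U,Y^{i-1})$. Its *transcript* is $(U,Y^n)$. Throughout,
$$\tau\triangleq e^\varepsilon-1,\qquad k^*\triangleq\min\{2^b,\lceil e^\varepsilon\rceil\}.$$
Randomized response on $k$ symbols ($k$-RR) maps $a$ to $y$ with probability
$$\frac{1+\tau\mathbf 1\{y=a\}}{\tau+k}.$$
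Equivalently, it is *faithful* with probability $\tau/(\tau+k)$ and otherwise outputs a uniform *spurious* symbol.

A scheme is **separated** if each $Q_i$ is a map $h_i:\mathcal X\to[k_i]$ followed by $k_i$-RR. All separated schemes that we construct have $k_i\le k^*$. Logarithms are natural, implied constants are universal, and $\perp$ denotes a blank.

### B. Related Works

Randomized response dominates all LDP channels on binary inputs [4]. Hashing followed by randomized response is used for frequency and distribution estimation in [3], [5], [6].

For two simple hypotheses, Pensia et al. [7] showed that extremal channels under joint constraints factor through a threshold quantizer. Ghazi et al. [8] proved that a partition followed by randomized response is exactly optimal for two simple hypotheses under LDP. They left multiple hypotheses, composite hypotheses, and interaction open. The structure and approximation of optimal channels for finitely many hypotheses are studied in [9]. We address all three extensions at the level of sample complexity.

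General LDP channels can be compressed by rejection sampling and related methods [10]–[14]. Adapting the one-candidate sampler of Bassily and Smith [10] gives a separated simulation with $O(e^\varepsilon n)$ clients. The compressors in [11]–[14] need no extra clients. However, they do not reduce privatization to randomized response, and for general channels they weaken the privacy guarantee or make computational assumptions.

Several of our tools are borrowed. Lemma 1 is a list version of the sampler in [10], and Lemma 2 uses the exponential race of [15]. The tensorization step parallels that of the less-noisy order (see [16]). Blockwise rejection of interactive transcripts appears in [17]. Our lower bound uses a cheat sheet in the spirit of [18], and Shearer's inequality as in [19].

### C. Overview of Results

Our first result is a separation theorem. It is proved in Section II.

**Theorem 1** (Separation without interaction)**.** *For every non-interactive $(b,\varepsilon)$-scheme with $n$ clients, there is a non-interactive separated $(b,\varepsilon)$-scheme with $930n$ clients with the following property. For every square-integrable, Hilbert-space-valued statistic $T$ of the first transcript, there is a statistic $T'$ of the second such that, for all $p$,*
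$$\mathbb E_pT'=\mathbb E_pT,\qquad \mathbb E_p\|T'\|^2\le\mathbb E_p\|T\|^2 .$$

**Corollary 1.** *Let $\vartheta(p)$ be any parameter on any class of distributions. Given a non-interactive $(b,\varepsilon)$-scheme with $n$ clients, a separated one with $O(n)$ clients achieves the following.*

1) *Under squared Hilbert loss, its risk is no larger at any $p$.*
2) *If the given scheme has accuracy $\alpha$ with probability $0.9$ in a metric of negative type, such as total variation or $\ell_2$, it has accuracy $3\alpha$ with probability $0.9$.*
3) *If the given scheme decides among any number of composite hypotheses with error at most $0.1$, so does the separated one.*

In particular, the best non-interactive sample complexity for the sparse problem of [3] is attained by a separated scheme in every regime, up to these constants. Section III treats interactive schemes.

**Theorem 2** (Simulation with interaction)**.** *Consider a sequential $(b,\varepsilon)$-scheme with $n\ge2$ clients. A sequential separated $(b,\varepsilon)$-scheme can generate its transcript, within total variation distance $0.01$ for every $p$, using*

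a) *$O(n^{3/2})$ clients;*

b) *$O(e^{\varepsilon/3}n\log^4n)$ clients, if $2^b\ge e^\varepsilon$;*

c) *$O(n/\Delta)$ clients, if the given scheme is $(\varepsilon-\Delta)$-LDP for some $0<\Delta\le1$.*

Section IV shows that the exponents in a) and b) cannot be improved.

**Theorem 3** (Two rounds break separation)**.** *Let $\varepsilon$ be sufficiently large, $2^b\ge e^\varepsilon$, and $n=\lceil e^{2\varepsilon/3}\rceil$. There are two composite hypotheses that a two-round $(b,\varepsilon)$-scheme with $n$ clients distinguishes with error at most $0.1$. Every sequential separated scheme that distinguishes them with error at most $1/3$, whatever its alphabet sizes, needs*
$$e^{\varepsilon-O(\sqrt\varepsilon)}=n^{3/2-o(1)}$$
*clients.*

Combining Theorems 2c) and 3 gives a statement about arbitrary mechanisms.

**Corollary 2.** *For $0<\Delta\le1$, every sequential $(\varepsilon-\Delta)$-LDP scheme that solves the problem of Theorem 3 with error at most $0.1$ needs $\Delta\, n^{3/2-o(1)}$ clients, although $n$ clients suffice under $\varepsilon$-LDP.*

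## II. Separation Without Interaction

### A. Algorithm Description

Fix an $\varepsilon$-LDP channel $Q$ with output set $\mathcal Y$, where $|\mathcal Y|\le2^b$ and outputs of probability zero are removed. Let $q$ be its output law under $p$, and define
$$m_y\triangleq\min_xQ(y|x),\quad M_y\triangleq\max_xQ(y|x),\quad w_y\triangleq M_y-m_y,\quad |m|\triangleq\sum_ym_y\le1 .$$
We use two quantizers. The first samples $Q$ with a known contamination.

**Lemma 1.** *Let $0<\delta\le1/2$. From one separated client with input $x$, the server can produce $V\in\mathcal Y\cup\{\perp\}$ with*
$$\Pr(V=y)=\frac\delta4\Big[(1-\delta)Q(y|x)+\delta m_y\Big].\tag{1}$$
*If $\tau\le1$, or if $Q$ is $(\varepsilon-2\delta)$-LDP, the term $\delta m_y$ can be omitted.*

*Proof.* Let $k=k^*$ and $\Lambda=\min\{k,\tau\}=\min\{2^b,\tau\}$. Since $w_y\le\min\{1,\tau m_y\}$, we have $\sum_yw_y\le\Lambda$. Also $k-2\le\Lambda$.

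Shared randomness fills $k-1$ slots independently. With probability $2\delta w_y/\Lambda$, a slot receives the label $y$ and a uniform threshold $u\in[0,w_y]$. With the remaining probability it is empty. A labeled slot *fires* if $u<Q(y|x)-m_y$. The quantizer returns the first firing slot, or a $k$th symbol if none fires.

A slot fires with probability $f=2\delta(1-|m|)/\Lambda$, which does not depend on $x$. Put
$$\gamma=\frac1{k-1}\sum_{i=0}^{k-2}(1-f)^i\ge1-\delta,\qquad a=\frac{(k-1)\tau}{\Lambda(\tau+k)}=\frac{k-1}k\cdot\frac{\max\{k,\tau\}}{k+\tau}\ge\frac14 .$$
Summing over slots, the output of $k$-RR points to a slot labeled $y$ with probability
$$2\delta a\Big[\gamma\big(Q(y|x)-m_y\big)+w_y/\tau\Big].$$
The server reads the message with probability $(1-\delta)/(8a\gamma)\le1/2$, and outputs the label if there is one. This produces $y$ with probability
$$\frac\delta4\Big[(1-\delta)\big(Q(y|x)-m_y\big)+\beta_y\Big],\qquad \beta_y=\frac{(1-\delta)w_y}{\gamma\tau}\le m_y.$$
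When it does not read the message, it outputs $y$ with unconditional probability $\frac\delta4(m_y-\beta_y)$. These probabilities sum to at most $1/8$, so this is possible. In all other cases it outputs $\perp$. This gives (1).

If $\tau\le1$, then $k=2$ and $\gamma=1$. If $Q$ is $(\varepsilon-2\delta)$-LDP, then $w_y\le e^{-2\delta}\tau m_y\le\gamma\tau m_y$. In both cases $\beta_y\le(1-\delta)m_y$, so the server can add $\frac\delta4((1-\delta)m_y-\beta_y)$ instead. □

Blanks are costly when $q$ is nearly deterministic. The second quantizer supplies an *anchor*, which may be biased but is never blank.

**Lemma 2.** *From two non-interactive separated clients, the server can produce $A\in\mathcal Y$ such that $\Pr(A=y)\le28\,q(y)$ for all $y$ and $p$.*

*Proof.* Let $\rho=e^{-\varepsilon}\sum_yM_y\in[e^{-\varepsilon},1]$ and $t_0=\rho^{-1/2}$. Each client has its own independent public clocks $\Gamma_y$, exponential with rates $M_y$. Its *winner* is the $y$ minimizing $\Gamma_yM_y/Q(y|X)$. The winner has law $q$. The minimum value $S$ is exponential with rate 1, and the winner's clock is at most $S$.

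Form the public list $\mathcal L=\{y:\Gamma_y\le t_0\}$, whose expected size is at most $\sqrt\rho\,e^\varepsilon$. If $|\mathcal L|\ge e^\varepsilon$, replace it by the empty list. The alphabet is $\mathcal L$, with $\perp$ added unless $\mathcal L=\mathcal Y$, so its size is at most $k^*$. The quantizer returns the winner if it is listed, and $\perp$ otherwise.

The server takes $A$ to be the received non-blank symbol with the smaller clock. If both messages are blank, it draws $A=y$ with probability $M_y/(\rho e^\varepsilon)$.

A client *fails* if its winner is unlisted or its response is spurious. The list is discarded with probability at most $\sqrt\rho$, and $\Pr(S>t_0)\le\sqrt\rho$. The response is spurious with probability at most $(\mathbb E|\mathcal L|+1)e^{-\varepsilon}\le2\sqrt\rho$. Thus a client fails with probability at most $4\sqrt\rho$.

There are three ways to obtain $A=y$.

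- A client that does not fail sends $y$. This contributes at most $2q(y)$.
- A spurious $y$ is selected. Given the clocks, a client sends one with probability at most $e^{-\varepsilon}\mathbf 1\{\Gamma_y\le t_0\}$. It is selected only if the other client fails or has minimum value $S'\ge\Gamma_y$. The two clients contribute at most $2e^{-\varepsilon}(4\sqrt\rho\,t_0M_y+M_y)=10e^{-\varepsilon}M_y$.
- Both messages are blank, so both clients fail. This contributes at most $16e^{-\varepsilon}M_y$.

Finally, $e^{-\varepsilon}M_y\le m_y\le q(y)$. □

We replace each original client by 930 new ones. Two produce an anchor $A$. The other $J=928$ use Lemma 1 with $\delta=1/2$, producing $V_1,\dots,V_J$ with $\Pr(V_j=y)=(q(y)+m_y)/16$. With $\mathbf e_y$ denoting the standard basis of $\mathbb R^{\mathcal Y}$, the server forms the signed measure
$$\hat q=\mathbf e_A+\frac{16}J\sum_{j:V_j\ne\perp}(\mathbf e_{V_j}-\mathbf e_A)-\big(m-|m|\,\mathbf e_A\big).$$

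### B. Proof of Theorem 1

Direct substitution gives $\mathbb E[\hat q\,|\,A]=q$. Since $m\le q$, every $g\in\mathbb R^{\mathcal Y}$ satisfies
$$\begin{aligned}
\mathrm{Var}\langle g,\hat q\rangle&\le\frac{32}J\,\mathbb E\sum_yq(y)\big(g(y)-g(A)\big)^2\\
&=\frac{32}J\Big(\mathrm{Var}_q(g)+\mathbb E\big(g(A)-\langle g,q\rangle\big)^2\Big)\le\frac{32\cdot29}J\,\mathrm{Var}_q(g)=\mathrm{Var}_q(g),
\end{aligned}$$
where the last inequality uses Lemma 2. Equivalently, in the positive semidefinite order,
$$\mathbb E[\hat q\hat q^{\top}]\preceq\mathrm{diag}(q).\tag{2}$$

Condition on the original shared randomness $U$. Construct independent $\hat q_1,\dots,\hat q_n$ for the channels $Q_1,\dots,Q_n$, and set
$$T'=\sum_{y^n}T(U,y^n)\prod_{i=1}^n\hat q_i(y_i).$$
By independence, $\mathbb E[T'|U]=\mathbb E[T|U]$. Kronecker products of positive semidefinite matrices preserve order, so (2) gives
$$\bigotimes_i\mathbb E[\hat q_i\hat q_i^\top]\preceq\bigotimes_i\mathrm{diag}(q_i).$$
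Apply these quadratic forms to each coordinate of $T(U,\cdot)$, sum over coordinates, and average over $U$. □

*Proof of Corollary 1.* Part 1) follows by expanding the square.

For part 2), let $\ell$ be the metric and $\hat\vartheta$ the given estimator. By Schoenberg's theorem [20], there are unit vectors $\Phi(a)$ in a Hilbert space with $\langle\Phi(a),\Phi(a')\rangle=e^{-\ell(a,a')/\alpha}$. Take $T=\Phi(\hat\vartheta)$. Then $\langle\mathbb ET,\Phi(a)\rangle$ is at least $0.9/e>0.33$ at $a=\vartheta(p)$. It is at most $0.9e^{-2}+0.1<0.222$ when $\ell(a,\vartheta(p))>3\alpha$.

By Chebyshev's inequality, the average $\bar T$ of 4000 independent copies of $T'$ is within $0.05$ of $\mathbb ET$ with probability $0.9$. On this event, any $a$ that maximizes $\langle\bar T,\Phi(a)\rangle$ to within $0.001$ has accuracy $3\alpha$.

Part 3) is the case of the discrete metric with $\alpha=1/4$. □

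## III. Simulating Interactive Schemes

A signed measure cannot tell the next client which channel to use. To prove Theorem 2, we therefore generate actual messages. We bound the expected number of clients, uniformly in $p$. Stopping at 200 times that bound adds at most $0.005$ to the error.

### A. Proof of Parts a) and c)

To simulate step $t$, apply Lemma 1 to $Q_t$ with fresh clients until the output is not blank. This takes at most $8/\delta$ clients in expectation. Under the assumption of c), the choice $\delta=\Delta/2$ gives an exact sample from $q_t$.

In general, the sample has the output law $\tilde q_t$ of the channel
$$\tilde Q_t(y|x)=\frac{(1-\delta)Q_t(y|x)+\delta m_{t,y}}{Z_t},\qquad Z_t=1-\delta+\delta|m_t|.$$
Since $1-\delta\le q_t/\tilde q_t\le(1-\delta)^{-1}$, we have $\mathrm{KL}(q_t\|\tilde q_t)\le\chi^2(q_t\|\tilde q_t)\le4\delta^2$. Part a) follows from the chain rule and Pinsker's inequality, with $\delta$ a small constant times $n^{-1/2}$. □

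### B. Proof of Part b)

We may assume $\tau>1$, since otherwise Lemma 1 gives exact samples. By a), we may also assume $e^{\varepsilon/3}\le\sqrt n$. Set
$$K=\lfloor e^{\varepsilon/3}\rfloor,\qquad H=K^2,\qquad L=\lceil C_0\log n\rceil,\qquad\delta=\frac1{KL}.$$
Call a quantity *negligible* if it is at most $(nL)^{O(1)}e^{-L/2}$. For a large enough constant $C_0$, such quantities are below $0.005/n$.

We generate the transcript in blocks of $H$ steps, padding the last block with trivial channels. Each block is proposed, measured, and then accepted or rejected.

*a) Proposal Stage:* Given the accepted history, generate $y_1,\dots,y_H$ as in Section III-A. Define
$$g_t(x)=\frac{Z_t\tilde Q_t(y_t|x)}{e^\varepsilon m_{t,y_t}}\in[e^{-\varepsilon},1],\qquad\mu_t=\mathbb E_{X\sim p}\,g_t(X),\qquad\rho_t=\frac1{e^\varepsilon\mu_t}\le1 .$$
The likelihood ratio of the desired block law to the proposal law is
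$$R=\prod_{t=1}^H\frac{q_t(y_t)}{\tilde q_t(y_t)}=\prod_{t=1}^H\frac{Z_t(1-\delta\rho_t)}{1-\delta}.\tag{3}$$
Only the $\mu_t$ are unknown to the server.

The next observation lets one client measure many of them at once. For each possible value of $y_t$, we have $\tilde q_t(y_t)g_t(x)=\mu_t\tilde Q_t(y_t|x)$. Hence, for all $x$ and $v>0$,
$$\mathbb E\big[g_t(x)\mathbf 1\{\mu_t\le v\}\,\big|\,y^{t-1}\big]\le v.\tag{4}$$
At each level $i\in\{0,1,2\}$, divide the block into groups of $K^i$ consecutive steps. Call $x$ *crowded* if some group $\mathcal J$ at some level $i$ has
$$\sum_{t\in\mathcal J}g_t(x)\mathbf 1\{\mu_t\le3K^{-i}\}>L.$$
The summands lie in $[0,1]$, so by (4) the exponential of this sum has mean at most $e^{3(e-1)}$. Thus the expected $p$-mass of the crowded inputs is at most $3He^{6-L}$.

*b) Measurement Stage:* Let $(v_0,v_1,v_2)=(K^{-1},K^{-2},e^{-\varepsilon})$. All steps are initially *open*, and the levels are processed in order.

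One measurement of a level-$i$ group uses a Poisson number of fresh clients with mean $n_i=C_1L^3/v_i$. Using shared randomness, each client's quantizer returns each open step $t$ of the group with probability $g_t(x)/L$, and otherwise returns $\perp$. If these probabilities sum to more than one, it returns $\perp$. The client then applies $(H+1)$-RR, which is allowed because $H+1\le k^*$.

The numbers of reports of different steps are independent Poisson variables. Consider first the *ideal experiment*, in which their means are exactly
$$\frac{n_i(1+\tau\mu_t/L)}{\tau+H+1}.\tag{5}$$
Inverting (5) gives an unbiased estimate $\hat\mu_t$. Write $\mu^+=\max\{\mu_t,v_i\}$, and call the estimate *accurate* if $|\hat\mu_t-\mu_t|\le\mu^+/10$. The mean (5) is at most $3n_i\mu^+$, and its slope in $\mu_t$ is at least $n_i/(4L)$. For large $C_1$, the variance of $\hat\mu_t$ is therefore at most $(\mu^+)^2$, and the Chernoff bound gives accuracy with probability at least $1-e^{-L}$.

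Measure each group $L+1$ times, obtaining $\hat\mu_t^{(0)},\dots,\hat\mu_t^{(L)}$. Close step $t$ if $\hat\mu_t^{(0)}\ge2v_i$ or $i=2$. If all estimates are accurate, a step closed at level $i$ has $\mu_t\ge v_i$, and a step open on entering level $i$ has $\mu_t\le3K^{-i}$.

Until an inaccurate estimate occurs, only crowded inputs can make the quantizer's probabilities sum to more than one. Each true mean then differs from (5) by at most $n_i$ times their mass. The real and ideal experiments are therefore at negligible total variation distance, and we continue in the ideal one.

From the estimates at the closing level, compute
$$\hat\rho_t=\frac1{e^\varepsilon\hat\mu_t^{(0)}}\sum_{j=0}^L\prod_{l=1}^j\Big(1-\frac{\hat\mu_t^{(l)}}{\hat\mu_t^{(0)}}\Big),$$
clipped to $[0,2]$ and set to zero if undefined. Given the proposal, the $\hat\rho_t$ are independent.

Condition further on the closing level, on $\hat\mu_t^{(0)}$, and on all estimates for step $t$ being accurate. Each factor then has magnitude at most $2/9$, so no clipping occurs. The other $L$ estimates remain independent. By Cauchy–Schwarz, their common mean is $\mu'=\mu_t(1+O(e^{-L/2}))$. The conditional mean of $\hat\rho_t$ is thus
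$$\frac{1-(1-\mu'/\hat\mu_t^{(0)})^{L+1}}{e^\varepsilon\mu'}.$$
Removing the extra conditioning gives
$$\mathbb E[\hat\rho_t\,|\,y^H]=\rho_t+O(e^{-L/2}).\tag{6}$$

*c) Acceptance Stage:* Let $\hat R$ be the right side of (3) with $\hat\rho_t$ in place of $\rho_t$. Accept the block with probability $\min\{\hat R/2,1\}$, and otherwise propose a new one.

By (6) and independence, $\mathbb E[\hat R|y^H]=R\,(1+O(He^{-L/2}))$. In the ideal experiment, the pairs $(y_t,\hat\rho_t)$ can be generated in order. Each factor of $\hat R$ is $1+O(\delta)$, with mean $1+O(e^{-L/2})$ given the earlier pairs. Hence
$$\mathbb E\hat R^L\le\exp\big(O(HL^2\delta^2+HLe^{-L/2})\big)=O(1),$$
and $\mathbb E(\hat R-2)_+\le2^{1-L}\mathbb E\hat R^L$ is negligible.

The probability of proposing and accepting a block is therefore within negligible $\ell_1$ distance of half the desired law. So $O(1)$ attempts suffice in expectation, and the accepted block has negligible error. The expected cost of an attempt is
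$$O(H/\delta)+\sum_{i=0}^2\frac H{K^i}(L+1)n_i=O(e^\varepsilon L^4).$$
There are $O(ne^{-2\varepsilon/3})$ blocks, which proves b). □

## IV. Two Rounds Break Separation

A general channel can give the full likelihood boost $e^\varepsilon$ to each of many overlapping sets. A quantizer's cells are disjoint, so it must either use few of the sets or weaken the boost. We turn this difference into a testing problem. In this section, $o(1)$ refers to $\varepsilon\to\infty$.

### A. The Testing Problem

Set
$$\kappa=\frac\tau3,\quad d=\lfloor\kappa\rfloor,\quad r=\lceil\sqrt\varepsilon\rceil,\quad B=40^r,\quad D=\Big\lfloor\frac n{\varepsilon^2}\Big\rfloor,\quad\lambda=\frac{\varepsilon B}{\sqrt D},\quad N=\Big\lfloor\frac D{\varepsilon\lambda}\Big\rfloor .$$
Then $N=e^{\varepsilon-O(\sqrt\varepsilon)}$. For large $\varepsilon$ we also have $N\le\kappa/B$, $D\le d^{2/3}$, and $1/\kappa\le\lambda\le1/4$.

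Let $\pi$ be uniform on the nodes $u_i=1+i/r$, $0\le i\le r$. Let $\pi^+(u)\propto(1+u)\pi(u)$, and let $\bar u$ be the mean of $\pi^+$. Define
$$\psi(u_i)=(r+1)\prod_{l\ne i}\frac{-1-u_l}{u_i-u_l},\qquad\phi(u)=\psi(u)+c_1\lambda(u-\bar u),$$
where $c_1=e^{-6}/2$. Also put $c_2=c_1/240$.

By Lagrange interpolation, $\mathbb E_\pi[\psi F]=F(-1)$ for polynomials $F$ of degree at most $r$. Taking $F(u)=1+u$ gives $\mathbb E_{\pi^+}\phi=0$. Moreover,
$$|\psi(u_i)|\le\frac{(r+1)(3r)^r}{i!\,(r-i)!}\le(r+1)(6e)^r,$$
so $|\phi|\le B$.

Let $\mathcal A$ be the family of $D$-element subsets of $[d]$. For $\theta\in\{u_0,\dots,u_r\}^d$, define the *good* sets
$$G(\theta)=\Big\{a\in\mathcal A:\sum_{j\in a}\phi(\theta_j)\le\frac{c_2\lambda D}4\Big\}.$$
Let $\nu_\theta$ be the product of the laws $\mathsf{Bernoulli}(\theta_j/\kappa)$ on $\{0,1\}^d$. Given two tables $z^1,z^2\in\{0,1\}^{\mathcal A}$, the data distribution is
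$$p_{\theta,z}=\tfrac13\big(\nu_\theta+\delta_{(1,z^1)}+\delta_{(2,z^2)}\big),$$
where the last two terms are point masses. Thus a client holds either a sparse binary vector or one of the tables. The hypothesis will be the XOR of the tables at any good set.

*a) First Round:* Let $w=\lceil\varepsilon\rceil$. Let $S(x)$ be the support of $x$ if $x\in\{0,1\}^d$ has at most $w$ ones, and let it be empty for all other inputs. Half of the clients send $j\in[d]$ with probability
$$\frac{1+\tau\mathbf 1\{j\in S(x)\}}{2(d+\tau w)},$$
and send $\perp$ otherwise. The probability of $\perp$ lies in $[1/2,1]$, so this is a $(b,\varepsilon)$-channel.

Under $p_{\theta,z}$, message $j$ has probability proportional to $1+\theta_j(1-\zeta_j)$, where $0\le\zeta_j\le2^w/w!\le1/d$. A message is non-blank with probability $\Omega(1/\varepsilon)$. Hence at least $D$ non-blank messages arrive with probability $1-o(1)$. The server takes the first $D$ and replaces repetitions by unused indices, obtaining $a\in\mathcal A$.

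Draw $\theta\sim\pi^{\otimes d}$. Given $\theta$, the non-blank messages are i.i.d. with probabilities at most $3/d$. The expected number of repetitions is thus at most $3D^2/d\le3\sqrt D$. For one such message $j$, the conditional mean of $\phi(\theta_j)$ has magnitude at most
$$\frac1d\Big|\sum_{l=1}^d(1+\theta_l)\phi(\theta_l)\Big|+\frac{2B}d .$$
The summands are independent and centered, so this has expectation $O(B/\sqrt d)$. Consequently,
$$\mathbb E\Big|\sum_{j\in a}\phi(\theta_j)\Big|=O(B\sqrt D)=O(\lambda D/\varepsilon),$$
and $a$ is good with probability $1-o(1)$.

Call $\theta$ *typical* if, given $\theta$, this round produces a good set with probability at least $0.99$. Then $\theta$ is typical with probability $1-o(1)$. For $\sigma\in\{0,1\}$, define
$$\mathcal H_\sigma=\big\{p_{\theta,z}:\ \theta\text{ is typical and }z^1_a\oplus z^2_a=\sigma\text{ for all }a\in G(\theta)\big\}.$$

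*b) Second Round:* The server announces $a$. For each $c\in\{1,2\}$, a constant number of clients apply 2-RR to the indicator that they hold table $c$ and that its entry at $a$ is 1. This indicator has mean $z_a^c/3$, so both entries are recovered with probability $0.99$. The server outputs their XOR. This proves the first claim of Theorem 3.

### B. Separated Schemes Cannot Find a Good Set

Consider a sequential separated scheme with $N$ clients, and fix its shared randomness. We give the server extra information by tagging each message. The tag is $c\in\{1,2\}$ if the client holds table $c$ and its response is faithful. Otherwise the tag is 0.

If the current quantizer has cells $C_1,\dots,C_k$, then
$$\Pr(y,0)=\frac{1+\kappa\nu_\theta(C_y)}{\tau+k},\qquad\Pr(y,c)=\frac{\kappa\mathbf 1\{(c,z^c)\in C_y\}}{\tau+k}.\tag{7}$$
Let $\Pi$ be the tagged transcript. We work under the reference law $P_*$, in which $\theta\sim\pi^{\otimes d}$ and the two tables are uniform, all independently. By (7), $\theta,z^1,z^2$ remain independent given any prefix of $\Pi$.

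**Lemma 3.** *There are random variables $\xi_j\ge0$ with $\sum_j\mathbb E\xi_j=O(\lambda^2N+1)$ such that*
$$\mathbb E\big[\phi(\theta_j)\,\big|\,\Pi,(\theta_l)_{l\ne j}\big]\ge c_2\lambda-\xi_j .$$

*Proof.* For a cell $C$ and a coordinate $j$, put
$$\alpha=\nu_\theta(C\,|\,x_j=0),\qquad\beta=\nu_\theta(C\,|\,x_j=1),\qquad s(C,j)=\frac{\beta-\alpha}{1+\kappa\alpha}\in[-1/\kappa,1].$$
These quantities do not depend on $\theta_j$, and
$$1+\kappa\nu_\theta(C)=(1+\kappa\alpha)\big(1+s(C,j)\theta_j\big).\tag{8}$$
Fix $j$. Let $s_t=s(C,j)$ if message $t$ names cell $C$ with tag 0, and let $s_t=0$ for the other tags. The conditional law of $\theta_j$ is proportional to $\pi F$, where
$$F(u)=\prod_{t=1}^N(1+s_tu).$$
Write $\mathbb E_F$ for expectation under this law. Note that $F(-1)\ge0$.

*Step 1: Interpolation.* The Lagrange remainder formula gives
$$\big|\mathbb E_\pi[\psi F]-F(-1)\big|\le\frac{3^{r+1}}{(r+1)!}\max_{[-1,2]}|F^{(r+1)}|.$$
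On $[-1,2]$ we have $\max\{1,|1+s_tu|\}\le(1+4/\kappa)(1+2s_t)$. Since $N=o(\kappa)$, it follows that
$$\frac{|F^{(r+1)}(u)|}{(r+1)!}\le2F(2)\,\Sigma_j,\qquad\Sigma_j\triangleq\sum_{I\subseteq[N],\,|I|=r+1}\ \prod_{t\in I}|s_t| .$$
Using $F(2)\le(r+1)\mathbb E_\pi F$, we obtain
$$\mathbb E_F\psi\ge\frac{F(-1)}{\mathbb E_\pi F}-\chi_j,\qquad\chi_j\triangleq2(r+1)3^{r+1}\Sigma_j.\tag{9}$$
By (7) and (8), the mean of $|s_t|$ given $\theta$, the tables, and the past is at most $\frac3\tau\sum_C|\beta-\alpha|\le2/\kappa$. Therefore
$$\mathbb E\chi_j\le2(6N/\kappa)^{r+1}\le2e^{-r^2}\le1/d .$$

*Step 2: Drift.* Call a pair $(C,j)$ *clean* if $s(C,j)>1-\lambda$. Let $S=\sum_t(s_t)_+$. There are three cases.

- Suppose $S\le3/2$ and every $s_t\le1-\lambda$. At most one $s_t$ exceeds $3/4$, and $1-s\ge e^{-2s}$ on $[0,3/4]$. Thus $F(-1)\ge\lambda e^{-3}$, while $\mathbb E_\pi F\le e^3$. By (9), $\mathbb E_F\phi\ge c_1\lambda-\chi_j$.
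- Suppose $S>3/2$. On $[1,2]$, the derivative of $\log\frac{F(u)}{1+u}$ is at least $\frac{S-1}3-\frac{2N}\kappa\ge\frac1{10}$. So $\mathbb E_Fu$ is at least the mean of $\pi^+$ tilted by $e^{u/10}$. For $0\le t\le1/10$, the tilt by $e^{tu}$ has density at least $1/2$ relative to $\pi$, and hence variance at least $1/24$. Integrating over $t$ gives $\mathbb E_Fu\ge\bar u+1/240$. By (9), $\mathbb E_F\phi\ge c_2\lambda-\chi_j$.
- Otherwise, some cell received with tag 0 is clean for $j$, and $\mathbb E_F\phi\ge-c_1\lambda-\chi_j$.

We may therefore take
$$\xi_j=\chi_j+\lambda\mathbf 1\{\text{some cell received with tag 0 is clean for }j\}.$$

*Step 3: Clean pairs are rare.* Fix $\theta$ and a quantizer. A clean pair has $\beta>1-\lambda$ and $\kappa\alpha<1/3$. In particular, each coordinate is clean for at most one cell. Each cell is also clean for at most one coordinate. Indeed, if $(C,j')$ is clean and $j\ne j'$, then
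$$\nu_\theta(C\,|\,x_j=0)\ge\nu_\theta(C,\,x_j=0,\,x_{j'}=1)\ge\frac{1-\lambda-2/\kappa}\kappa>\frac1{3\kappa}.$$

Suppose there are $M$ clean pairs, and let $W$ be the sum of $x_j$ over their coordinates. The events $C\cap\{x_j=1\}$ for these pairs are disjoint, because the cells form a partition. Hence $(1-\lambda)\mathbb E_{\nu_\theta}W\le\nu_\theta(W\ge1)$, and
$$\binom M2\frac{e^{-3}}{\kappa^2}\le\nu_\theta(W=2)\le\mathbb E_{\nu_\theta}W-\nu_\theta(W\ge1)\le\frac{2\lambda M}\kappa .$$
Thus $M\le1+O(\lambda\kappa)=O(\lambda\kappa)$. By (7) and (8), each of these cells is received with tag 0 with probability at most $4/\tau$. The expected number of clean pairs received is therefore $O(\lambda N)$, which completes the proof. □

**Lemma 4.** *There is an event $\mathcal E$, determined by $(\Pi,\theta)$, such that $P_*(\mathcal E)=1-o(1)$ and, for every $a\in\mathcal A$,*
$$P_*\big(a\in G(\theta),\ \mathcal E\ \big|\ \Pi\big)\le\eta\triangleq e^{-c_2^2\varepsilon^2/128}.$$

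*Proof.* Let $\mathcal F_j$ be generated by $\Pi,\theta_1,\dots,\theta_j$, and define
$$\mathcal E=\Big\{\sum_{j=1}^d\mathbb E[\xi_j|\mathcal F_{j-1}]\le\frac{c_2\lambda D}2\Big\}.$$
Since $\lambda^2N+1=O(\lambda D/\varepsilon)$, Markov's inequality gives $P_*(\mathcal E^{\mathsf c})=O(1/\varepsilon)$.

On $\mathcal E$, Lemma 3 gives $\sum_{j\in a}\mathbb E[\phi(\theta_j)|\mathcal F_{j-1}]\ge c_2\lambda D/2$ for every $a$. For $a$ to be good, a sum of $D$ martingale differences, each bounded by $2B$, must then be at most $-c_2\lambda D/4$. Azuma's inequality, applied conditionally on $\Pi$, gives the claim. □

### C. Proof of Theorem 3

It remains to show that a scheme that cannot find a good set cannot learn $\sigma$.

Let $\mu^c$ be the law of $z^c$ given $\Pi$ under $P_*$. Given the past, the next tag is independent of $(\theta,z^1,z^2)$, and a message whose tag differs from $c$ carries no information about $z^c$. The chain rule gives
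$$\mathbb E\,\mathrm{KL}(\mu^c\|\mathrm{unif})=I(z^c;\Pi)\le N\sup_{k\ge1}\frac{\kappa\log k}{\tau+k}\le N\varepsilon .$$

Order $\mathcal A$, and put $\iota_a=\log2-H_{\mu^c}(z_a|z_{<a})\ge0$. These numbers depend only on $\Pi$, and they sum to $\mathrm{KL}(\mu^c\|\mathrm{unif})$. Let $\mu^c_G$ be the marginal on the entries in $G=G(\theta)$. Since conditioning reduces entropy, $\mathrm{KL}(\mu_G^c\|\mathrm{unif})\le\sum_{a\in G}\iota_a$. Lemma 4 now yields
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(\mu^c_G\|\mathrm{unif})\big]\le\eta N\varepsilon=o(1).\tag{10}$$

Define $P_\sigma$ by drawing $\theta\sim\pi^{\otimes d}$ and then drawing the tables uniformly subject to $z^1_a\oplus z^2_a=\sigma$ on $G$. Let $f_c$ be the density of $\mu_G^c$ relative to the uniform law, and let $v$ be uniform on $\{0,1\}^G$. Bayes' rule and conditional independence give
$$\frac{P_\sigma(\theta,\Pi)}{P_*(\theta,\Pi)}=\mathbb E_v\big[f_1(v)f_2(v\oplus\sigma\mathbf 1)\big]\ge1-\sum_{c=1}^2\mathrm{TV}(\mu^c_G,\mathrm{unif}).$$
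Here we used $xy\ge1-(1-x)_+-(1-y)_+$ for $x,y\ge0$.

By (10), Pinsker's inequality, and $P_*(\mathcal E)=1-o(1)$, the law of $\Pi$ under each $P_\sigma$ is within total variation distance $o(1)$ of its law under $P_*$. This holds uniformly over the shared randomness. Under $P_\sigma$, the data distribution belongs to $\mathcal H_\sigma$ with probability $1-o(1)$. Every separated test with $N$ clients therefore has worst-case error at least $1/2-o(1)$. □

**Remark 1** (Arbitrary losses)**.** *The task of finding a good set for typical $\theta$ is solved in one round by $n$ clients. By Lemma 4, separated schemes need more than $N$. Corollary 1 therefore cannot be extended to all loss functions.*

## V. Conclusion and Open Problems

The optimality of separation found in [3] extends to all non-interactive testing problems and to estimation under the losses of Corollary 1, at every communication and privacy level. With interaction, the worst-case overhead is $n^{1/2-o(1)}$ in terms of the number of clients. When $2^b\ge e^\varepsilon$, it is $e^{\varepsilon/3-o(\varepsilon)}$ in terms of the privacy level, up to logarithmic factors in $n$.

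Several questions remain. We have not optimized constants, and the statistic $T'$ need not be efficiently computable. Corollary 1 does not cover general metrics such as $\ell_\infty$, and we have not determined the interactive overhead as a function of $b$ when $2^b\ll e^\varepsilon$. The problem in Theorem 3 is built for the purpose and has a very large alphabet. It would be valuable to know whether a standard learning task exhibits the same gap.
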